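# On saddle points of nonlinear second-order cone programs with nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study global saddle points of the augmented Lagrangian for nonlinear second-order cone programs with $C^2$ data. We assume the boundedness condition of Zhou and Chen, quadratic growth, and that all optimal solutions have the same unique Lagrange multiplier. When there are finitely many solutions, these assumptions are known to give a global saddle point. For arbitrary solution sets, we prove that they do so for every problem over a given product of second-order cones if and only if the product is polyhedral or has a single factor. Every other product admits a polynomial counterexample in five variables. Under the same assumptions the duality gap at penalty parameter $c$ is $o(1/c)$, and we show that no better rate holds for $C^\infty$ problems over $\mathcal K_4\times\mathcal K_2$. This lower bound also holds over $\Omega\times\mathbb R^5_+$ for every nonpolyhedral closed convex cone $\Omega$, which yields a characterization of polyhedral cones.

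**Keywords** Local and global saddle points · Augmented Lagrangian · Nonisolated solutions · Quadratic growth · Duality gap

**Mathematics Subject Classification** 90C26 · 90C31 · 90C46

## 1 Introduction

For $m\ge0$, the second-order cone in $\mathbb R^{m+1}$ is
$$\mathcal K_{m+1}=\{(v_1,v_2)\in\mathbb R\times\mathbb R^m\mid \|v_2\|\le v_1\}.$$
It is polyhedral exactly when $m\le1$. We are concerned with the nonlinear second-order cone program (NSOCP)
$$\min\ f(x)\quad\text{s.t.}\quad g(x)\in\mathcal K,\quad h(x)=0,\tag{1}$$
where $\mathcal K=\mathcal K_{m_1+1}\times\cdots\times\mathcal K_{m_J+1}$, and $f$, $g=(g_1,\dots,g_J)$, $h$ are $C^2$ maps on $\mathbb R^n$. Where we say so, $\mathcal K$ may be a more general closed convex cone. We write $f^*$ for the optimal value, $S^*$ for the solution set, and $\Lambda(x)$ for the set of Lagrange multipliers at $x$.

A global saddle point of the augmented Lagrangian gives strong duality at a finite penalty parameter without convexity. Its existence was studied by Rockafellar [12] for nonlinear programs and by Shapiro and Sun [15] for cone constraints. For NSOCP, Zhou and Chen [17, Theorem 2.3] obtained local saddle points from the second-order sufficient condition with the sigma-term. They also showed that, under a boundedness condition, local saddle points with a common multiplier are global, however many solutions there are [17, Theorem 3.1]. Dolgopolik [7,8] developed general localization principles of this kind. Hang, Mordukhovich and Sarabi [9] characterized quadratic growth of the augmented Lagrangian at a point by the second-order sufficient condition.

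That condition forces a solution to be isolated, so the two theorems of [17] combine only when $S^*$ is finite. We ask how far the combined result extends to arbitrary solution sets, under the following assumptions.

- **(A1)** $f$ is bounded below, $S^*\neq\emptyset$, and for some $\varepsilon_0>0$ the set $\{x\mid f(x)\le f^*+\varepsilon_0,\ \operatorname{dist}(g(x),\mathcal K)\le\varepsilon_0,\ \|h(x)\|\le\varepsilon_0\}$ is bounded.
- **(A2)** There is $(\lambda^*,\mu^*)$ such that $\Lambda(x)=\{(\lambda^*,\mu^*)\}$ for every $x\in S^*$.
- **(A3)** There is $\alpha>0$ such that $f(x)\ge f^*+\alpha\operatorname{dist}^2(x,S^*)$ for all feasible $x$ near $S^*$.

Assumption (A1) is the one used in [17]. A common multiplier is necessary for a global saddle point, and Anitescu's example [1] shows that its uniqueness cannot be replaced by Robinson's constraint qualification. At an isolated solution, (A2) and (A3) imply the second-order sufficient condition [3, Theorem 29]. Hence, by [17], (A1)–(A3) give a global saddle point over every product of second-order cones when $S^*$ is finite.

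We show that for general $S^*$ the answer depends on the cone.

- Assumptions (A1)–(A3) guarantee a global saddle point if and only if $J=1$ or all $m_j\le1$ (Theorem 3.1). In the counterexamples the data are polynomial, $S^*$ is a circle, and the second-order condition holds uniformly modulo the directions tangent to $S^*$.
- The duality gap is always $o(1/c)$, but over $\mathcal K_4\times\mathcal K_2$ it can exceed any prescribed function of that order, with $C^\infty$ data satisfying (A1)–(A3). The same is true over $\Omega\times\mathbb R^5_+$ for any nonpolyhedral closed convex cone $\Omega$ (Theorem 4.1).

Second-order theory for nonisolated solutions of nonlinear programs goes back to Shapiro [13] and Bonnans and Ioffe [2]. For convex conic programs, growth of the augmented Lagrangian under strict complementarity is studied in [6]. Our examples exploit the known fact that uniqueness of the multiplier implies the strict constraint qualification for nonlinear programs [11] but not for general cones [5,14]. For NSOCP with finitely many solutions, this difference does not affect the existence of saddle points. To our knowledge, its effect at nonisolated solutions has not been determined before.

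We close the introduction with notation and two standard tools. Let $\mathcal K^*$ be the dual cone and $L(x,\lambda,\mu)=f(x)+\langle\mu,h(x)\rangle-\langle\lambda,g(x)\rangle$. For feasible $x$, the set $\Lambda(x)$ consists of the pairs with $\nabla_xL(x,\lambda,\mu)=0$, $\lambda\in\mathcal K^*$ and $\langle\lambda,g(x)\rangle=0$. By completing the square, the augmented Lagrangian of [17] can be written as
$$\mathcal L_c(x,\lambda,\mu)=\min_{v\in\mathcal K}\Big\{f(x)+\langle(\lambda,\mu),u\rangle+\frac c2\|u\|^2\Big\},\qquad u:=(v-g(x),h(x)).\tag{2}$$
The minimum is attained at $v=\Pi_{\mathcal K}(g(x)-\lambda/c)$, and $\mathcal L_c$ is nondecreasing in $c$.

**Definition 1.1** The triple $(x^*,\lambda^*,\mu^*)$ is a *global saddle point* of $\mathcal L_c$ if
$$\mathcal L_c(x^*,\lambda,\mu)\le\mathcal L_c(x^*,\lambda^*,\mu^*)\le\mathcal L_c(x,\lambda^*,\mu^*)$$
for all $x,\lambda,\mu$. It is a *local saddle point* if this holds with $x$ restricted to a neighborhood of $x^*$. The *duality gap* is
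$$\Delta(c):=f^*-\sup_{\lambda,\mu}\inf_x\mathcal L_c(x,\lambda,\mu)\ge0.$$

The supremum of $\mathcal L_c(x,\cdot,\cdot)$ is $f(x)$ for feasible $x$ and $+\infty$ otherwise. Thus a global saddle point has $x^*\in S^*$ and gives $\Delta(c)=0$. Every local saddle point has $(\lambda^*,\mu^*)\in\Lambda(x^*)$; see [17, Theorem 2.1 and (27)]. Conversely, if $x^*\in S^*$ and $(\lambda^*,\mu^*)\in\Lambda(x^*)$, then $\mathcal L_c(x^*,\lambda^*,\mu^*)=f^*$, and only the inequality $\mathcal L_c(x,\lambda^*,\mu^*)\ge f^*$ needs to be checked.

**Lemma 1.1** (Robinson; see [4, Sect. 2.3]) *Let $F$ be a closed convex cone in a Euclidean space, let $G$ be $C^1$, and let $G(x^*)\in F$. Suppose that $\xi=0$ is the only element of $F^*\cap G(x^*)^\perp$ with $\nabla G(x^*)^T\xi=0$. Then there is $\kappa$ such that $\operatorname{dist}(x,G^{-1}(F))\le\kappa\operatorname{dist}(G(x),F)$ for $x$ near $x^*$.*

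The hypothesis is Robinson's constraint qualification. Under (A2) it holds for the constraints of (1) at every solution, since a nonzero $\xi$ would produce a second multiplier.

Finally, for $m\ge2$, an orthogonal change of coordinates turns $\mathcal K_{m+1}$ into the self-dual cone
$$\{(r,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{m-1}\mid r\ge0,\ y\ge0,\ 2ry\ge\|z\|^2\},\tag{3}$$
and any given boundary ray can be sent to the $r$-axis. Such a change does not affect (2).

## 2 On local saddle points

Throughout this section we assume (A2) and (A3) and fix $x^*\in S^*$. Put
$$d(x):=\operatorname{dist}(x,S^*),\qquad Q(x):=L(x,\lambda^*,\mu^*)-f^*.$$
Both $Q$ and $\nabla Q$ vanish on $S^*$, so near $x^*$ we have
$$Q(x)=O(d(x)^2),\qquad\nabla Q(x)=O(d(x)).\tag{4}$$
We call the $j$th block *singular* at $x^*$ if $m_j\ge2$, $g_j(x^*)=0$, and $\lambda_j^*$ is a nonzero boundary point of $\mathcal K_{m_j+1}$.

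Without singular blocks, (A2) gives an error bound for the face exposed by the multiplier. The use of such bounds is familiar (see [4], and [16] for a recent treatment in semidefinite programming), and we include the argument for completeness.

**Proposition 2.1** *Let $\mathcal K$ be the product of a polyhedral cone $P$ and finitely many second-order cones of dimension at least three, where either part may be absent. If (A2) and (A3) hold and no block is singular at $x^*$, then $(x^*,\lambda^*,\mu^*)$ is a local saddle point of $\mathcal L_c$ for some $c>0$.*

*Proof* Let $\psi(v):=v_1-\|v_2\|$. Near $x^*$ we rewrite the constraints as $G(x)\in C=\prod_jC_j$, with $G(x^*)=0$, and define a multiplier $\eta$ as follows.

- For the polyhedral block $g_0$ and the equalities, let $G_0=(g_0-g_0(x^*),h)$, $C_0=T_P(g_0(x^*))\times\{0\}$ and $\eta_0=(\lambda_0^*,-\mu^*)$. Here $T_P$ is the tangent cone.
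- If $g_j(x^*)=0$, let $G_j=g_j$, $C_j=\mathcal K_{m_j+1}$ and $\eta_j=\lambda_j^*$.
- If $g_j(x^*)$ is a nonzero boundary point, let $G_j=\psi\circ g_j$, $C_j=\mathbb R_+$ and $\eta_j=(\lambda_j^*)_1$. By complementarity, $\lambda_j^*=\eta_j\nabla\psi(g_j(x))$ for all $x\in S^*$ near $x^*$.
- If $g_j(x^*)$ is an interior point, then $\lambda_j^*=0$ and the block is omitted.

The function $\tilde Q:=f-\langle\eta,G\rangle-f^*$ vanishes together with its gradient on $S^*$ near $x^*$, so it also satisfies (4). By (A2), $\eta$ is the only element of $C^*$ with $\nabla f(x^*)=\nabla G(x^*)^T\eta$.

Let $F_j:=C_j\cap\eta_j^\perp$ and $F:=\prod_jF_j$. Below, $M$ denotes constants independent of $x$ and $c$. For every $j$,
$$F_j^*=C_j^*+\mathbb R\eta_j,\qquad\operatorname{dist}(w_j,F_j)\le M\langle\eta_j,w_j\rangle\quad(w_j\in C_j).\tag{5}$$
For polyhedral $C_j$ these follow from the lemmas of Farkas and Hoffman. For the other factors $\eta_j$ is zero or an interior point, and (5) is immediate.

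If $\xi\in F^*$ and $\nabla G(x^*)^T\xi=0$, then $\eta+t\xi\in C^*$ for small $t>0$, so $\xi=0$. By Lemma 1.1, for each $x$ near $x^*$ there is $x'$ with $G(x')\in F$ and $e:=\|x-x'\|\le M\operatorname{dist}(G(x),F)$. Writing $d=d(x)$, we have
$$\tilde Q(x')=f(x')-f^*\ge\alpha(d^2/2-e^2),\qquad|\tilde Q(x)-\tilde Q(x')|\le M(d+e)e.$$
Hence $\tilde Q(x)\ge\alpha d^2/4-Me^2$.

Let $v$ attain the minimum in (2) for $(\lambda^*,\mu^*)$. Since the projection is nonexpansive, $\|v-g(x^*)\|\le\|g(x)-g(x^*)\|$. Define $w\in C$ by $w_0=(v_0-g_0(x^*),0)$, and by $w_j=v_j$ or $w_j=\psi(v_j)$ according to the type of the block. Then $\|w-G(x)\|\le M\|u\|$, so (5) gives $e\le M(\|u\|+\langle\eta,w\rangle)$. Taylor's formula for $\psi$ gives
$$\langle(\lambda^*,\mu^*),u\rangle\ge\langle\eta,w-G(x)\rangle-M(d+\|u\|)\|u\|.$$
Combining these estimates yields
$$\mathcal L_c(x,\lambda^*,\mu^*)-f^*\ge\frac\alpha4d^2-Md\|u\|+\Big(\frac c2-M\Big)\|u\|^2+\langle\eta,w\rangle\big(1-M\langle\eta,w\rangle\big).$$
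As $\langle\eta,w\rangle\ge0$ and $w\to0$ when $x\to x^*$, the right side is nonnegative near $x^*$ for large $c$. □

We now treat a single singular block, where the error bound for the face may fail. In Lemmas 2.1–2.3 we suppose that $J=1$ and that the block is singular at $x^*$. In the coordinates (3), write
$$g=(r,y,z),\qquad\lambda^*=(\ell,0,0),\qquad H:=(r,z,h),\qquad\rho:=\|H\|+\max\{-y,0\},$$
where $\ell>0$. Then $g(x^*)=0$, $\rho=0$ on $S^*$, and $f-f^*=Q+\ell r$ on the feasible set.

**Lemma 2.1** *Let $x_k\to x^*$ and $0<\delta_k\to0$. If $d(x_k)=O(\delta_k)$ and $\rho(x_k)=O(\delta_k^2)$, then*
$$Q(x_k)\ge\alpha d(x_k)^2-o(\delta_k^2).$$

*Proof* We draw two consequences from (A2). First, $\nabla r(x^*)$ and the rows of $\nabla h(x^*)$ are linearly independent, because $\lambda^*+t(\xi_r,0,0)\in\mathcal K$ for small $t$. Second, $\nabla y(x^*)$ is not in the row space of $\nabla H(x^*)$, because $\lambda^*+t(\xi_r,1,\xi_z)\in\mathcal K$ for small $t>0$, whatever $\xi_r$ and $\xi_z$ are. In either case a linear relation would give a second multiplier.

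We can therefore choose $\bar p$ with $\nabla H(x^*)\bar p=0$ and $\nabla y(x^*)\bar p=1$, and a bounded sequence $p_k$ with
$$\nabla r(x^*)p_k=-r(x_k)/\delta_k^2,\qquad\nabla h(x^*)p_k=-h(x_k)/\delta_k^2.$$
Fix $T>0$. At the point $x_k+\delta_k^2(p_k+T\bar p)$ we have
$$r=o(\delta_k^2),\quad h=o(\delta_k^2),\quad\|z\|\le(M+o(1))\delta_k^2,\quad y\ge(T-M-o(1))\delta_k^2,$$
with $M$ independent of $T$. Take $T>M$. Since $(\|z\|^2/(2y),y,z)\in\mathcal K$, the constraint violation at this point is at most $\big(M^2/(2(T-M))+o(1)\big)\delta_k^2$. Lemma 1.1 provides feasible points $x_k'$ with
$$\|x_k'-x_k\|=O(\delta_k^2),\qquad r(x_k')\le\Big(\frac{M'}{T-M}+o(1)\Big)\delta_k^2,$$
where $M'$ is independent of $T$. By (A3), $\alpha d(x_k')^2\le Q(x_k')+\ell r(x_k')$. By (4), replacing $x_k'$ with $x_k$ changes $d^2$ and $Q$ by $O(\delta_k^3)$. Therefore
$$\limsup_{k\to\infty}\frac{\alpha d(x_k)^2-Q(x_k)}{\delta_k^2}\le\frac{\ell M'}{T-M},$$
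and we let $T\to\infty$. □

Put $A:=\nabla^2Q(x^*)$ and $N:=\ker\nabla H(x^*)\cap\ker A$.

**Lemma 2.2** *Let $\nabla H(x^*)p=0$ and $\langle Ap,p\rangle\le0$. Then $p\in N$. If also $\nabla y(x^*)p\ge0$, then $d(x^*+tp)=o(t)$ as $t\downarrow0$.*

*Proof* Replacing $p$ by $-p$ if necessary, we may assume $\nabla y(x^*)p\ge0$. Then $\rho(x^*+tp)=O(t^2)$, and Lemma 2.1 gives
$$\alpha d(x^*+tp)^2\le\tfrac12t^2\langle Ap,p\rangle+o(t^2)\le o(t^2).$$
By (4), $\nabla Q(x^*+tp)=o(t)$, so $Ap=0$. □

Thus $S^*$ is asymptotically dense in $N$, or in a half-space of $N$. The main step is to show that $S^*$ has no small holes, which gives an error bound for $S^*$ itself.

**Lemma 2.3** *There is $\kappa>0$ such that $d(x)\le\kappa(\rho(x)+\|\nabla Q(x)\|)$ for all $x$ near $x^*$.*

*Proof* The $C^1$ map $\Phi:=(H,\nabla Q)$ vanishes on $S^*$, and $\ker\nabla\Phi(x^*)=N$. If $N=\{0\}$ the assertion follows at once, so let $q:=\dim N\ge1$. Choose a $C^2$ map $\pi:\mathbb R^n\to\mathbb R^q$ with $\pi(x^*)=0$ such that $\nabla\pi(x^*)$ is bijective on $N$. We distinguish two cases.

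- *Case I:* $\nabla y(x^*)$ does not vanish on $N$. We take $\pi_1=y$ and put $D:=\{\xi\in\mathbb R^q\mid\xi_1\ge0\}$.
- *Case II:* $\nabla y(x^*)$ vanishes on $N$. We put $D:=\mathbb R^q$.

The derivative of $(\pi,\Phi)$ at $x^*$ is injective. Hence, on a closed ball $U$ centered at $x^*$,
$$\|x-x'\|\le M\big(\|\pi(x)-\pi(x')\|+\|\Phi(x)-\Phi(x')\|\big).\tag{6}$$
Let $\Sigma:=\pi(S^*\cap U)$. We claim that $\Sigma$ contains all points of $D$ near $0$. The lemma then follows from (6), applied to $x$ and a point $x'\in S^*\cap U$ with $\pi(x')=\Pi_D(\pi(x))$.

*Step 1: selection of a hole.* By Lemma 2.2, $\operatorname{dist}(t\xi,\Sigma)=o(t)$ for each $\xi\in D$. The distance is Lipschitz, so this is uniform over unit vectors of $D$. Fix $R>0$ such that $\operatorname{dist}(\xi,\Sigma)\le\|\xi\|/4$ on $D_R:=D\cap\mathbb B(0,R)$.

Suppose the claim fails, and let $\zeta\to0$ along a sequence in $D\setminus\Sigma$. As in Ekeland's variational principle, let $\xi$ maximize $\operatorname{dist}(\cdot,\Sigma)-\frac12\|\cdot-\zeta\|$ over $D_R$, and put $\delta:=\operatorname{dist}(\xi,\Sigma)$. The maximum is positive, so $\delta>0$ and $\|\xi-\zeta\|\le2\delta\le\|\xi\|/2$. Thus $\|\xi\|\le2\|\zeta\|$, and $\xi$ and $\delta$ tend to $0$. Maximality also gives
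$$\operatorname{dist}(\xi',\Sigma)\le\delta+\tfrac12\|\xi'-\xi\|\qquad(\xi'\in D_R).$$
For a unit vector $\nu\in D$, take $\xi'=\xi+6\delta\nu$, which lies in $D_R$ once $\zeta$ is small. Some point of $\Sigma$ is within $4\delta$ of $\xi'$. With $E:=\Sigma\cap\mathbb B(\xi,10\delta)$, it follows that
$$\max_{\sigma\in E}\langle\nu,\sigma-\xi\rangle\ge2\delta\qquad\text{for all unit vectors }\nu\in D.\tag{7}$$

*Step 2: interpolation.* In Case II, (7) and the separation theorem give $\xi\in\operatorname{conv}E$. In Case I, choose $\sigma_0\in E$ with $\|\sigma_0-\xi\|=\delta$. Since $D\cup(-D)=\mathbb R^q$, (7) gives $\max_{\sigma\in E}|\langle\nu,\sigma-\sigma_0\rangle|\ge\delta$ for every unit vector $\nu$. So the convex hull of $\pm(E-\sigma_0)$ contains $\mathbb B(0,\delta)$, and in particular $\xi-\sigma_0$. In both cases we obtain a finite combination
$$\xi=\sum_i\theta_i\sigma_i,\qquad\sigma_i\in E,\qquad\sum_i\theta_i=1,\qquad\sum_i|\theta_i|\le3,$$
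with all $\theta_i\ge0$ in Case II.

Write $\sigma_i=\pi(x_i)$ with $x_i\in S^*\cap U$, and let $\hat x:=\sum_i\theta_ix_i$. By (6), the points $x_i$ tend to $x^*$ and lie within $O(\delta)$ of each other and of $\hat x$. Expanding at $\hat x$, we get $\varphi(\hat x)=\sum_i\theta_i\varphi(x_i)+O(\delta^2)$ for every $C^2$ function $\varphi$. Hence
$$H(\hat x)=O(\delta^2),\qquad\pi(\hat x)=\xi+O(\delta^2),\qquad y(\hat x)\ge-O(\delta^2).$$
The last estimate uses $\xi_1\ge0$ in Case I and $\theta_i\ge0$ in Case II. Thus $\rho(\hat x)=O(\delta^2)$.

*Step 3: contradiction.* Since $\nabla Q(x_i)=0$ for all $i$, we have $A(x_i-x_1)=o(\delta)$, and so $A(\hat x-x_1)=o(\delta)$. Expanding $Q$ at $x_1$ gives $Q(\hat x)=o(\delta^2)$. Lemma 2.1 now yields $d(\hat x)=o(\delta)$. But then
$$\delta=\operatorname{dist}(\xi,\Sigma)\le\|\xi-\pi(\hat x)\|+O(d(\hat x))=o(\delta),$$
which is impossible. □

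**Theorem 2.1** *Let $J=1$, and suppose (A2) and (A3) hold. Then for every $x^*\in S^*$, the triple $(x^*,\lambda^*,\mu^*)$ is a local saddle point of $\mathcal L_c$ for some $c>0$.*

*Proof* By Proposition 2.1, we may assume that the block is singular at $x^*$. If the assertion fails, there are $x_k\to x^*$ with $\mathcal L_k(x_k,\lambda^*,\mu^*)<f^*$. The corresponding minimizers $v_k=(r_k,y_k,z_k)\in\mathcal K$ in (2) tend to $0$, and
$$Q(x_k)+\ell r_k+\frac k2\|u_k\|^2<0.$$
Let $d_k:=d(x_k)$. By (4), we have $d_k>0$, $u_k=o(d_k)$ and $r_k=O(d_k^2)$. Then $\|z_k\|^2\le2r_ky_k=o(d_k^2)$, and therefore $\rho(x_k)=o(d_k)$.

Let $\bar x_k\in S^*$ be nearest to $x_k$, and pass to a subsequence with $(x_k-\bar x_k)/d_k\to p$. Expanding $H$ and $Q$ at $\bar x_k$ gives $\nabla H(x^*)p=0$ and $\langle Ap,p\rangle\le0$. By Lemma 2.2, $Ap=0$, so $\nabla Q(x_k)=o(d_k)$. Lemma 2.3 now gives $d_k=o(d_k)$, a contradiction. □

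## 3 On global saddle points

The passage from local to global saddle points is due to Zhou and Chen [17, Theorem 3.1]; see also [7,8]. We record it in the form needed here.

**Lemma 3.1** *Let $\mathcal K$ be any closed convex cone, assume (A1), and fix $(\lambda^*,\mu^*)$.*

(a) *For large $c$, the function $\mathcal L_c(\cdot,\lambda^*,\mu^*)$ has a minimizer $x_c$. As $c\to\infty$, the points $x_c$ stay bounded, their cluster points lie in $S^*$, the corresponding vectors $u_c$ in (2) tend to $0$, and the minimum value tends to $f^*$.*

(b) *If for each $x^*\in S^*$ the triple $(x^*,\lambda^*,\mu^*)$ is a local saddle point for some $c$, then all these triples are global saddle points for large $c$.*

*Proof* Consider the nonempty closed set of pairs $(x,v)\in\mathbb R^n\times\mathcal K$ at which the expression in braces in (2) is at most $f^*$. Since $f$ is bounded below, $u\to0$ uniformly on this set as $c\to\infty$. Also $f(x)\le f^*+\|(\lambda^*,\mu^*)\|\,\|u\|$ there. By (A1), these sets lie in a fixed compact set for large $c$, and (a) follows.

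If (b) fails, then $\mathcal L_c(x_c,\lambda^*,\mu^*)<f^*$ along a sequence $c\to\infty$ with $x_c\to x^*\in S^*$. By monotonicity in $c$, this contradicts the local saddle point property at $x^*$. □

All our examples have the same form of objective and the same equality constraint. The variable is $x=(t,t',s,w,\zeta)\in\mathbb R^4\times\mathbb R^m$. For a given vector $e_0\in\mathbb R^m$, we put
$$f(x)=\langle e_0,\zeta\rangle+\|\zeta\|^2+w^2-\frac{t^2s^2}8+\Big(\frac{t^2s^2}8\Big)^2,\qquad h(x)=t^2+t'^2-1.\tag{8}$$
Let $S$ be the circle $\{h=0,\ s=w=0,\ \zeta=0\}$. On $S$ we have $\nabla f=(0,0,0,0,e_0)$.

**Lemma 3.2** *Let $f$ and $h$ be given by (8). Suppose that $S$ is feasible, that $s$ is bounded whenever $t$, $w$ and $\operatorname{dist}(g(x),\mathcal K)$ are bounded, and that every feasible point satisfies*
$$\langle e_0,\zeta\rangle\ge0,\qquad\langle e_0,\zeta\rangle+\|\zeta\|^2+w^2\ge s^2/4.\tag{9}$$
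*Then $f^*=0$, $S^*=S$, and (A1) and (A3) hold.*

*Proof* At a feasible point $|t|\le1$, so (9) gives
$$f(x)\ge\tfrac14(\|\zeta\|^2+w^2)+\tfrac3{16}s^2-\tfrac18s^2\ge\tfrac1{16}\operatorname{dist}^2(x,S).$$
Clearly $f$ is bounded below on the whole space. Upper bounds on $f$ and $|h|$ bound $t,t',w,\zeta$, and then the hypothesis bounds $s$ on the set in (A1). □

**Example 3.1** Take $\zeta=r\in\mathbb R$ and $e_0=1$ in (8). With $\mathcal K_3$ in the coordinates (3), consider the constraints
$$g_1(x)=(r,\ s+w,\ 2t^2s)\in\mathcal K_3,\qquad g_2(x)=t^4-s\ge0.$$
They imply $r\ge0$ and $-w\le s\le t^4$. If $|w|\ge|s|$, then (9) is clear. Otherwise $s>0$ and $0<s+w<2s$, so
$$r\ge\frac{4t^4s^2}{2(s+w)}\ge t^4s\ge s^2.$$
Hence Lemma 3.2 applies.

Let $((\lambda_r,\lambda_y,\lambda_z),\lambda_2,\mu)$ be a multiplier at a point of $S$. Stationarity in $r$ and $w$ gives $\lambda_r=1$ and $\lambda_y=0$, and membership in (3) then gives $\lambda_z=0$. Stationarity in $s$ gives $\lambda_2=0$, and stationarity in $(t,t')$ gives $\mu=0$. These values do form a multiplier, so (A2) holds with $\lambda^*=((1,0,0),0)$ and $\mu^*=0$.

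Now take $x_t=(t,\sqrt{1-t^2},t^4,0,0)$ and $v=((0,t^4,0),0)$ in (2). For every $c>0$,
$$\mathcal L_c(x_t,\lambda^*,0)\le-\frac{t^{10}}8+\frac{t^{20}}{64}+2c\,t^{12}<0\qquad\text{for small }t\ne0.$$
By (A2), no other multiplier can occur in a saddle point at a solution. So there is no local saddle point at the solution $(0,1,0,0,0)$, and no global saddle point, for any $c$.

**Remark 3.1** Example 3.1 satisfies the natural extension of the second-order condition [17, (19)] to a manifold of solutions. At any $x\in S^*$, a critical direction $p$ has $(p_t,p_{t'})$ tangent to the circle, $p_r=0$, $t^2p_s=0$ and $p_s+p_w\ge0$. If $t=0$, it also has $p_s\le0$. Thus $|p_s|\le|p_w|$. The sigma-term vanishes, and
$$\nabla^2_{xx}L(x,\lambda^*,0)(p,p)=2p_w^2\ge p_s^2+p_w^2=\operatorname{dist}^2(p,T_{S^*}(x)).$$
So [17, Theorem 2.3] does not extend in this way, even when the condition holds uniformly on $S^*$ and the multiplier is unique.

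**Theorem 3.1** *For $\mathcal K=\mathcal K_{m_1+1}\times\cdots\times\mathcal K_{m_J+1}$, the following are equivalent.*

(a) *Every problem (1) with $C^2$ data satisfying (A1)–(A3) has a global saddle point of $\mathcal L_c$ for some $c>0$.*

(b) *The same holds for all such problems with polynomial data, five variables and one equality constraint.*

(c) *Either $J=1$, or $m_j\le1$ for all $j$.*

*Proof* Proposition 2.1, Theorem 2.1 and Lemma 3.1 show that (c) implies (a), and (a) trivially implies (b).

If (c) fails, we may assume $J\ge2$ and $m_1\ge2$. In Example 3.1, append zeros to the $z$-part of $g_1$, replace $g_2$ by $(t^4-s,0,\dots,0)$, and put $g_j=(1,0,\dots,0)$ for $j\ge3$. The feasible set is unchanged. The multiplier is still unique: $\lambda_y=0$ forces the whole $z$-part to vanish, $(\lambda_2)_1=0$ forces $\lambda_2=0$, and the remaining blocks are inactive. The estimate for $\mathcal L_c(x_t,\lambda^*,0)$ is also unchanged, so (b) fails. □

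## 4 Duality gap and exact penalty representation

We now determine how large the duality gap can be. The upper bound reflects the classical differentiability of the optimal value under a unique multiplier [4, Sect. 4.3]; we give a direct proof.

**Proposition 4.1** *Let $\mathcal K$ be any closed convex cone. Under (A1) and (A2), $\Delta(c)=o(1/c)$ as $c\to\infty$.*

*Proof* Let $\theta(c):=\min_x\mathcal L_c(x,\lambda^*,\mu^*)$. Take $x_c$ and $u_c$ from Lemma 3.1, and let $v_c$ be the corresponding minimizer in (2). By optimality in $x$ and $v$, the pair $(\lambda_c,\mu_c):=(\lambda^*,\mu^*)+cu_c$ satisfies
$$\nabla_xL(x_c,\lambda_c,\mu_c)=0,\qquad\lambda_c\in\mathcal K^*,\qquad\langle\lambda_c,v_c\rangle=0.$$
These pairs stay bounded as $c\to\infty$, since otherwise a normalized limit would violate Robinson's constraint qualification at a solution. Each cluster point is a multiplier at a solution, so $cu_c\to0$ by (A2). Consequently,
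$$\theta(2c)-\theta(c)\le\tfrac c2\|u_c\|^2=o(1/c).$$
Summing over $c,2c,4c,\dots$ gives $\Delta(c)\le f^*-\theta(c)=o(1/c)$. □

For the lower bound we need a property shared by all nonpolyhedral cones. The first part of its proof is a classical characterization of polyhedrality (cf. [10]).

**Lemma 4.1** *Let $\Omega\subset\mathbb R^m$ be a nonpolyhedral closed convex cone. There are $e_0\in\Omega^*$ and unit vectors $e_1,e_2$ such that*

(a) *$e_0+\beta e_1\notin\Omega^*$ for all $\beta>0$;*

(b) *$\gamma(\tau):=\max\{\beta\in[0,1]\mid e_0+\beta(e_1+\tau e_2)\in\Omega^*\}$ is bounded away from zero on compact subsets of $(0,\infty)$.*

*Proof* We first show, by induction on the ambient dimension, that a closed convex cone $B$ is polyhedral if $B+\mathbb Rp$ is closed for every $p\in B$. After splitting off its lineality space, we may assume that $B$ is pointed. Let $0\ne p\in B$. For $p'\in B$ we have $B+\mathbb Rp+\mathbb Rp'=B+\mathbb R(p+p')$, so the induction hypothesis applies to $(B+\mathbb Rp)\cap p^\perp$. Hence $B+\mathbb Rp$, the cone of feasible directions at $p$, is finitely generated. It follows that $B$ coincides with $B+\mathbb Rp$ near $p$. Every $p'\in B$ near $p$ therefore has $2p'-p\in B$, and so cannot span an extreme ray unless it is a multiple of $p$. By compactness of the unit sphere, $B$ has finitely many extreme rays and is polyhedral.

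Since $\Omega^*$ is not polyhedral, there is $e_0\in\Omega^*$ whose cone of feasible directions $V=\Omega^*+\mathbb Re_0$ is not closed. Choose unit vectors $e_1\in\operatorname{cl}V\setminus V$ and $e_2\in\operatorname{ri}V$. Then (a) holds. For $\tau>0$ we have $e_1+\tau e_2\in V$, so $\gamma(\tau)>0$. By convexity, $\gamma\ge\min\{\gamma(\tau_1),\gamma(\tau_2)\}$ on $[\tau_1,\tau_2]$, which proves (b). □

Call a function on $\mathbb R$ *admissible* if it is even and $C^\infty$, vanishes at $0$, and is positive on $(0,1]$. Any function on $(0,1]$ that has a positive lower bound on each compact subset has an admissible minorant. Indeed, one can sum even bump functions on dyadic intervals with sufficiently small positive coefficients.

**Lemma 4.2** *Let $\mathcal K=\mathcal K_4\times\mathcal K_2$, or let $\mathcal K=\Omega\times\mathbb R^5_+$ with $\Omega$ a nonpolyhedral closed convex cone. There is an admissible $b$, with $b\le1$ on $[0,1]$, such that for every admissible $a$ there is a $C^\infty$ problem with $f,h$ of the form (8) and the following properties.*

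(a) *Assumptions (A1)–(A3) hold, $f^*=0$ and $S^*=S$.*

(b) *For $0<t\le1$, let $x^\pm:=(t,\sqrt{1-t^2},\pm a(t)b(t),0,0)$. There are $v^\pm\in\mathcal K$ whose vectors $u^\pm$ in (2) satisfy $u^+=-u^-$ and $\|u^\pm\|\le\sqrt2\,a(t)^2b(t)$.*

*For $\mathcal K_4\times\mathcal K_2$, one can take $b=t^2/4$ and six variables, and the data are polynomial if $a$ is.*

*Proof* We write $a,b$ for $a(t),b(t)$. In both constructions $S$ is feasible, and the constraints include $|s|\le ab+w$. This gives the boundedness hypothesis of Lemma 3.2. It also gives $w\ge|s|/2$ when $|s|\ge2ab$. So the second inequality in (9) needs checking only when $|s|<2ab$, and then $t\ne0$.

*Case 1: $\mathcal K=\mathcal K_4\times\mathcal K_2$.* Let $\zeta=(r,y)$, $e_0=(1,0)$ and $b=t^2/4$. With $\mathcal K_4$ in the coordinates (3), put
$$g_1(x)=\Big(r,\ y+\frac{a^2}4,\ t^2y,\ as\Big)\in\mathcal K_4,\qquad g_2(x)=(ab+w,\ s)\in\mathcal K_2.$$
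Feasible points satisfy $r\ge0$ and
$$2r(y+a^2/4)\ge t^4y^2+a^2s^2.$$
Let $|s|<2ab=at^2/2$. If $y\le a^2/4$, the left side is at most $a^2r$, so $r\ge s^2$. If $y>a^2/4$, then $4ry\ge2t^2ya|s|$, so $r\ge at^2|s|/2\ge s^2$. Hence Lemma 3.2 applies.

Consider a multiplier at a point of $S$, with first block $(\lambda_r,\lambda_y,\lambda_z)$. Stationarity in $r$ gives $\lambda_r=1$. We have $\lambda_y=0$, by complementarity if $t\ne0$ and by stationarity in $y$ if $t=0$. Thus $\lambda_z=0$. Stationarity in $w$ gives $(\lambda_2)_1=0$, so $\lambda_2=0$, and finally $\mu=0$. These values form a multiplier at every point of $S$, which proves (A2).

For (b), obtain $v^\pm$ from $g(x^\pm)$ by replacing the entry $as=\pm a^2b$ with $0$.

*Case 2: $\mathcal K=\Omega\times\mathbb R^5_+$.* Take $e_0,e_1,e_2,\gamma$ from Lemma 4.1. Choose an admissible $b\le\gamma(t^2/2)/8$ and, once $a$ is given, an admissible $\phi\le\gamma(a)a^2/4$, both inequalities being required on $(0,1]$. Write $z:=-\langle e_1,\zeta\rangle$ and $y:=\langle e_2,\zeta\rangle$. The constraints are
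$$\zeta\in\Omega,\qquad z\pm as\ge0,\qquad z-t^2y+\phi(t)\ge0,\qquad ab+w\pm s\ge0.$$
For $\zeta\in\Omega$, the number $r:=\langle e_0,\zeta\rangle$ is nonnegative and satisfies
$$r\ge\gamma(\tau)(z-\tau y)\qquad\text{for all }\tau>0.\tag{10}$$
To verify (9), we may assume $|s|<2ab$ and $\|\zeta\|\le|s|/2$. Then $y\le|s|/2$, while $z\ge a|s|$. If $|s|\le\gamma(a)a/2$, then (10) with $\tau=a$ gives $r\ge\gamma(a)a|s|/2\ge s^2$. Otherwise $\phi\le a|s|/2$, so
$$z-\tfrac12t^2y\ge\tfrac12(z-\phi)\ge\tfrac14a|s|.$$
Now (10) with $\tau=t^2/2$ gives $r\ge2ab|s|\ge s^2$. Hence Lemma 3.2 applies.

At a point of $S$, let $\lambda_0\in\Omega^*$ and $\nu_1,\dots,\nu_5\ge0$ be multipliers of the constraints in the order listed. Stationarity in $\zeta$ reads
$$\lambda_0=e_0+(\nu_1+\nu_2+\nu_3)e_1+\nu_3t^2e_2.$$
Complementarity gives $\nu_3\phi(t)=0$, so the last term vanishes. By Lemma 4.1(a), $\nu_1=\nu_2=\nu_3=0$ and $\lambda_0=e_0$. Stationarity in $w$ gives $\nu_4=\nu_5=0$, and then $\mu=0$. These values form a multiplier at every point of $S$, which proves (A2).

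For (b), obtain $v^\pm$ from $g(x^\pm)$ by replacing both entries $z+as$ and $z-as$ with $0$. □

**Theorem 4.1** *Let $\mathcal K=\mathcal K_4\times\mathcal K_2$, or let $\mathcal K=\Omega\times\mathbb R^5_+$ with $\Omega$ a nonpolyhedral closed convex cone.*

(a) *Let $\omega$ be any positive function with $\omega(c)\to0$ as $c\to\infty$. There is a problem (1) with $C^\infty$ data and one equality constraint, satisfying (A1)–(A3), such that $S^*$ is a circle and*
$$\Delta(c)\ge\frac{\omega(c)}c\qquad\text{for all large }c.$$

(b) *For $\mathcal K=\mathcal K_4\times\mathcal K_2$ and every $\varepsilon>0$, there is such a problem with polynomial data in six variables for which $\Delta(c)\ge c^{-1-\varepsilon}$ for all large $c$.*

*Proof* Apply Lemma 4.2 with an admissible $a\le t^2$, to be specified. For any $(\lambda,\mu)$, one of the two numbers $\langle(\lambda,\mu),u^\pm\rangle$ is nonpositive. Moreover, $f(x^\pm)\le-t^2a^2b^2/16$. Hence (2) gives
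$$\Delta(c)\ge a(t)^2b(t)^2\Big(\frac{t^2}{16}-c\,a(t)^2\Big)\qquad(0<t\le1).$$
The function $c(t):=t^2/(32a(t)^2)$ is continuous on $(0,1]$ and tends to $\infty$ as $t\downarrow0$. So every large $c$ equals $c(t)$ for some $t$, and for this $t$,
$$\Delta(c)\ge\frac{t^4b(t)^2}{1024\,c}.\tag{11}$$

For (a), choose $a$ so small that $\omega(c(t))\le t^4b(t)^2/1024$ on $(0,1]$. This is possible because $b$ does not depend on $a$, and on each compact subinterval the inequality holds as soon as $a$ is below a positive constant.

For (b), take $a=t^{2k}$ and $b=t^2/4$. Then $t=(32c)^{-1/(4k-2)}$, and the right side of (11) is a positive constant times $c^{-1-4/(2k-1)}$. Choose $k$ with $4/(2k-1)<\varepsilon$. □

**Remark 4.1** In Case 1 of Lemma 4.2, at a solution with $t\ne0$, the Hessian of the Lagrangian equals $-t^2/4$ in the direction of $s$, while the sigma-term contributes $4$. This is the compensation by curvature emphasized in [17]. It gives quadratic growth with a constant independent of $t$. However, the penalty parameter needed to make use of it is unbounded as $t\to0$.

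**Corollary 4.1** *A closed convex cone $\Omega\subset\mathbb R^m$ is polyhedral if and only if every problem (1) over $\mathcal K=\Omega\times\mathbb R^5_+$ with $C^2$ data satisfying (A1)–(A3) has a global saddle point of $\mathcal L_c$ for some $c>0$.*

*Proof* If $\Omega$ is polyhedral, use Proposition 2.1 and Lemma 3.1. Otherwise, Theorem 4.1 gives a problem with $\Delta(c)>0$ for all large $c$, and hence for all $c$ by monotonicity. □

Finally, the obstruction remains if the quadratic term is replaced by any augmenting function with zero derivative at the origin. For a function $\sigma\ge0$ with $\sigma(0)=0$, define $\mathcal L_c^\sigma$ by replacing $\frac12\|u\|^2$ with $\sigma(u)$, and the minimum with an infimum, in (2).

**Corollary 4.2** *Let $\mathcal K$ be as in Theorem 4.1, and let $\sigma(u)=o(\|u\|)$ as $u\to0$. There is a $C^\infty$ problem (1) with one equality constraint, satisfying (A1)–(A3), such that*
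$$\sup_{\lambda,\mu}\inf_x\mathcal L_c^\sigma(x,\lambda,\mu)<f^*\qquad\text{for every }c>0.$$
*In particular, no multiplier supports an exact penalty representation [17, Definition 4.1] for $\mathcal L_c^\sigma$.*

*Proof* In Lemma 4.2, choose $a\le t^2$ so small that, for $0<t\le1$, we have $\sigma(u)\le t^3b(t)\|u\|$ whenever $\|u\|\le\sqrt2\,a(t)^2$. As in the proof of Theorem 4.1, the left side is at most $t^2a^2b^2(\sqrt2\,ct-1/16)$ for every $t\in(0,1]$. This is negative for small $t$, while $f^*=0$. □
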